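\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{One Potential for Feedback:\\ A Short Analysis of the Jeavons--Scott--Xu Algorithms for\\ Maximal Independent Set Selection and Greedy Colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeavons, Scott and Xu showed that an anonymous synchronous network of $n$ nodes can select a maximal independent set in $O(\log n)$ rounds, using only beeps with collision detection. Each node lowers its beeping probability when it hears a neighbour, and raises it otherwise.

We give a short proof of this theorem in its full generality: the initial probabilities are arbitrary values in $[p_0,1]$, and each update uses an arbitrary factor in $[f_1,f_2]$, for fixed $p_0>0$ and $1<f_1\le f_2$. By changing the outcome of a single coin, we bound the growth of the probabilities around a node in terms of the chance that the node terminates. It follows that one explicit potential shrinks in expectation by a constant factor in every round. The proof classifies neither vertices nor rounds, and uses no Chernoff bound.

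For the same range of parameters, the method also recovers the $O(1)$ bound on the expected number of signals sent by a node, and the $O(\Delta+\log n)$ time bound for their greedy colouring algorithm on networks of maximum degree $\Delta$.
\end{abstract}

\section{Introduction}

Selecting a \emph{maximal independent set} (MIS) is a basic way to break symmetry in a network: the processors must agree on a set of pairwise non-adjacent nodes that dominates all the others. Randomised algorithms that do this in a logarithmic number of rounds have been known since the 1980s~\cite{ABI,Luby}. Jeavons, Scott and Xu~\cite{JSX,SJX} showed that the same speed is possible when the nodes know nothing about the network and can only beep and listen. A variant of their algorithm solves the related problem of \emph{greedy colouring}.

Their algorithm takes a few lines to state, but its analysis takes several pages. The difficulty is that a node makes progress only when its neighbours are quiet, and the behaviour of those neighbours is driven by parts of the network that the node cannot see.

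\subsection{Our Results}

We give a new proof of the main theorem of~\cite{JSX}. For fixed parameters $p_0>0$ and $1<f_1\le f_2$, and every $k\ge1$, the MIS algorithm stops within $K_0(k+1)\log n$ rounds with probability at least $1-n^{-k}$, where $K_0$ depends only on the parameters (Theorem~\ref{thm:main}).

The proof rests on one observation. A neighbour $u$ of a node $v$ raises its probability only when it hears nothing. In that case a beep from $u$ would have put $u$ into the independent set, and so finished the computation at $v$. Lemma~\ref{lem:weight} turns this into a linear inequality, valid in every state of the network, which charges all growth near $v$ to the probability that $v$ terminates. A single calculation then shows that a potential of the form
\[
\frac{\text{constant}+\text{sum of the probabilities of $v$ and its neighbours}}{(\text{probability of $v$})^{\eps}}
\]
contracts in expectation in every round.

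With a few more lines each, we also obtain the bounds of~\cite{JSX} on the expected number of signals (Theorem~\ref{thm:signals}) and on the time taken for greedy colouring (Theorem~\ref{thm:colour}). The algorithms and these asymptotic bounds are due to Jeavons, Scott and Xu; our contribution is the proof.

\section{Preliminaries}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree $\Delta$. We write $\Gamma[v]$ for the set consisting of $v$ and its neighbours, so that $|\Gamma[v]|=\deg(v)+1$. The indicator of an event $A$ is $\ind_A$. Logarithms are natural unless a base is shown.

\subsection{Maximal Independent Set Selection}

\begin{definition}[Maximal Independent Set]
A set $U\subseteq V$ is a \emph{maximal independent set} if no edge has both ends in $U$ and every vertex outside $U$ has a neighbour in $U$.
\end{definition}

\subsection{Greedy Colouring}

\begin{definition}[Greedy Colouring]
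An assignment of positive integers (colours) to $V$ is a \emph{greedy colouring} if each vertex has the least colour that appears on none of its neighbours.
\end{definition}

Such a colouring is proper and uses at most $\Delta+1$ colours.

\subsection{Distributed Computation Model}

We use the model of~\cite{JSX}. The vertices are anonymous processors, which start together, run synchronously and have no knowledge of $G$. In one \emph{exchange}, each processor may broadcast a signal. Whether or not it does so, it learns if some neighbour has broadcast, and nothing more. For colouring, a signal carries a colour, and a processor learns the set of colours broadcast by its neighbours. A \emph{round} consists of two exchanges.

\section{Related Results}

\subsection{MIS Selection with Limited Communication}

Afek et al.~\cite{AfekScience,AfekBeep} obtained $O(\log^2 n)$-round beeping algorithms in which all nodes follow a common schedule of probabilities. Local feedback was introduced in~\cite{SJX} and developed in~\cite{JSX}. Those papers also prove that, within this scheme, every preset common schedule needs $\Omega(\log^2 n)$ rounds on some graphs. That lower bound has a separate proof, which we do not revisit.

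We know of three earlier approaches to the upper bound (see Table~\ref{tab:analyses}). The proof in~\cite{JSX} separates the neighbours of a vertex into light and heavy ones, and the rounds into four types. Six claims, using Chernoff bounds and two counting arguments, then show that the vertex has many chances to terminate.

Ghaffari~\cite{Gha16} analysed a related algorithm, in which neighbours exchange their probabilities, by counting two kinds of \emph{golden rounds}. He showed that a vertex $v$ terminates within $O(\log\deg(v)+\log(1/\delta))$ rounds with probability $1-\delta$, and later carried this analysis over to the beeping algorithm with halving and doubling~\cite{Gha17}. Part~(a) of Theorem~\ref{thm:main} is a local bound of this kind. Golden rounds remain in use in recent work~\cite{GTZ,GHMN}.

The closest argument to ours is that of Casteigts, M\'etivier, Robson and Zemmari~\cite[Section~6.2]{CMRZ}; see also~\cite{MRZ}. For halving and doubling, with probabilities capped at $1/2$, they show that $76\log_2 n$ rounds suffice with high probability. In effect they use the potential $\max\{5q,1\}^{1/12}p^{-1/18}$, where $p$ is the probability at a vertex and $q$ is the sum over its neighbours. Their proof compares outcomes that differ in the beep of one neighbour, follows the effect of this change on the other probabilities, and treats several cases.

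Thus both a product potential and the device of changing one beep appear in~\cite{CMRZ}. What we add is the linear inequality of Lemma~\ref{lem:weight}, together with a potential that is affine in the neighbourhood sum. With this choice, linearity of expectation deals with all the dependence between neighbours, and the probability of termination cancels without ever being estimated. The same calculation covers all values of the parameters.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Analyses of beeping MIS selection with feedback\label{tab:analyses}}
\vspace{2mm}
\begin{tabular}{|l|p{6.3cm}|l|}
\hline
Update factors & Method & Reference\\ \hline\hline
Any in $[f_1,f_2]$ & Light and heavy vertices, four types of round, Chernoff bounds & \cite{JSX}\\ \hline
$2$ & Counting golden rounds & \cite{Gha17}\\ \hline
$2$ & Nonlinear potential, comparison of outcomes, case analysis & \cite{CMRZ}\\ \hline
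Any in $[f_1,f_2]$ & One linear inequality, one potential & This paper\\ \hline
\end{tabular}
\end{table}

\subsection{Distributed Colouring}

The $O(\Delta+\log n)$ bound for greedy colouring is obtained in~\cite{JSX} by repeating the MIS analysis with weaker counts. M\'etivier, Robson and Zemmari~\cite{MRZ} prove a bound of the same order for a different beeping algorithm, using a survival estimate with a factor that is exponential in the degree. We use a factor of the same kind in Section~\ref{sec:colour}.

\section{Algorithm for MIS Selection}

Table~\ref{tab:mis} restates the algorithm of~\cite{JSX}. Each beep is decided by a fresh coin: given everything that happened before a round, the active vertices beep independently with their current probabilities. The factors $f$ may differ between vertices and between rounds. They may be chosen by an adversary who sees the whole execution so far, including the beeps of the current round.

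\begin{table}[ht]
\centering
\caption{The MIS algorithm of Jeavons, Scott and Xu at one vertex\label{tab:mis}}
\vspace{2mm}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Parameters:} $0<p_0\le1$ and $1<f_1\le f_2$.

\smallskip
Start active, with any value $p\in[p_0,1]$. In each round, while active:
\begin{enumerate}
\item \emph{First exchange.} Beep with probability $p$, and listen. Take any $f\in[f_1,f_2]$. If a beep is heard from a neighbour, replace $p$ by $p/f$; if not, replace $p$ by $\min\{fp,1\}$.
\item \emph{Second exchange.} A vertex that beeped and heard no beep \emph{joins} the set, signals this to its neighbours, and becomes inactive. A vertex that receives such a signal also becomes inactive.
\end{enumerate}
\end{minipage}}
\end{table}

Adjacent vertices cannot join in the same round, since they would hear each other. They cannot join in different rounds, since the first deactivates the second. A vertex $v$ becomes inactive exactly when some vertex of $\Gamma[v]$ first joins. Hence, once all vertices are inactive, those that joined form an MIS.

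\subsection{Time Complexity}

Part (b) of the next theorem is Theorem~4.2 in the arXiv version of~\cite{JSX}, with $n^{-k}$ in place of $O(n^{-k})$.

\begin{theorem}\label{thm:main}
Fix $0<p_0\le1$ and $1<f_1\le f_2$. There are constants $\eps,K_0>0$ such that the algorithm in Table~\ref{tab:mis} has the following properties on every graph with $n$ vertices.
\begin{enumerate}
\item[(a)] For every vertex $v$ and integer $t\ge0$, the probability that $v$ is active after $t$ rounds is at most $(\deg(v)+2)(p_0f_1^{\,t})^{-\eps}$.
\item[(b)] For every $k\ge1$, the algorithm terminates within $K_0(k+1)\log n$ rounds with probability at least $1-n^{-k}$.
\end{enumerate}
\end{theorem}

Number the rounds from $0$. As in~\cite{JSX}, the \emph{weight} $\mu_t(u)$ is the value of $p$ at $u$ at the start of round $t$, or $0$ if $u$ is then inactive, and $\mu_t(W)=\sum_{u\in W}\mu_t(u)$. We write $\Prob_t$ and $\E_t$ for probability and expectation given the history before round $t$.

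\begin{lemma}\label{lem:weight}
Fix the history before round $t$. Let $W$ be any set of active vertices, and let $A$ be the event that no vertex of $W$ joins in round $t$. Then
\[
\E_t[\mu_{t+1}(W)\ind_A]\le \frac{\mu_t(W)}{f_1}+f_2\bigl(1-\Prob_t[A]\bigr).
\]
\end{lemma}

\begin{proof}
For $u\in W$, consider the outcome obtained by making $u$ silent and leaving all other coins unchanged. Let $Q_u$ be the event that, in this outcome, $u$ hears no beep and no vertex of $W$ joins. This event is independent of the coin of $u$.

If $A$ occurs and $u$ hears no beep, then $u$ is silent, as otherwise it would join; so $Q_u$ occurs. The update rule therefore gives
\begin{equation}\label{eq:one}
\mu_{t+1}(u)\ind_A\le \mu_t(u)/f_1+f_2\,\mu_t(u)\ind_{Q_u}.
\end{equation}

If $Q_u$ occurs and $u$ beeps, then $u$ joins. It is the only vertex of $W$ to do so, because adding a beep at $u$ cannot make another vertex join. Hence the events $Q_u\cap\{u\text{ beeps}\}$, for $u\in W$, are disjoint from each other and from $A$, and so
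\[
\sum_{u\in W}\mu_t(u)\Prob_t[Q_u]=\sum_{u\in W}\Prob_t[Q_u\cap\{u\text{ beeps}\}]\le 1-\Prob_t[A].
\]
Summing \eqref{eq:one} over $W$ and taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1/f_1<1$, we can choose $\eps>0$ so small that $\theta=(f_1f_2)^{\eps}>1$ satisfies
\begin{equation}\label{eq:theta}
\theta\bigl(1/f_1+(\theta-1)f_1f_2\bigr)\le1.
\end{equation}
Fix a vertex $v$. If $v$ is active at the start of round $t$, put
\[
\Phi_t=\frac{\theta f_2+\mu_t(\Gamma[v])}{\mu_t(v)^{\eps}},
\]
and otherwise put $\Phi_t=0$.

Fix a history before round $t$ in which $v$ is active. Let $W$ be the set of active vertices in $\Gamma[v]$, and let $A$ be the event that none of them joins in round $t$. We claim that
\begin{equation}\label{eq:drift}
\E_t[\Phi_{t+1}\ind_A]\le f_1^{-\eps}\,\Phi_t.
\end{equation}
Write $p=\mu_t(v)$ and $D=\mu_t(W)$, and let $p'$ and $D'$ be the same weights at time $t+1$. Let $B$ be the event that $v$ hears a beep or $f_1p>1$. Then $\Prob_t[B]\le f_1D$: if $f_1p>1$ this holds because $D\ge p$, and otherwise it follows from a union bound over the neighbours of $v$.

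On $A$ the vertex $v$ stays active, with $p'\ge p/f_2$, and with $p'\ge f_1p$ unless $B$ occurs. So on $A$ we have $(f_1p/p')^{\eps}\le 1+(\theta-1)\ind_B\le\theta$, whence
\[
(f_1p)^{\eps}\,\Phi_{t+1}\ind_A\le \theta f_2\bigl(\ind_A+(\theta-1)\ind_B\bigr)+\theta D'\ind_A.
\]
Take expectations and apply Lemma~\ref{lem:weight}. The two terms in $\Prob_t[A]$ cancel:
\begin{align*}
(f_1p)^{\eps}\,\E_t[\Phi_{t+1}\ind_A]
&\le \theta f_2\bigl(\Prob_t[A]+(\theta-1)f_1D\bigr)+\theta\bigl(D/f_1+f_2(1-\Prob_t[A])\bigr)\\
&=\theta f_2+\theta\bigl(1/f_1+(\theta-1)f_1f_2\bigr)D.
\end{align*}
By \eqref{eq:theta} this is at most $\theta f_2+D=p^{\eps}\Phi_t$, which proves \eqref{eq:drift}.

If $A$ fails, then $v$ becomes inactive and $\Phi_{t+1}=0$. Inactive vertices stay inactive, so \eqref{eq:drift} gives $\E[\Phi_t]\le f_1^{-\eps t}\,\E[\Phi_0]$ for all $t$. Now $\Phi_0\le\theta f_2(\deg(v)+2)p_0^{-\eps}$, while $\Phi_t\ge\theta f_2$ whenever $v$ is active. Markov's inequality gives (a).

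Part (b) is trivial for $n=1$, so let $n\ge2$. Put $a=3+\eps\log_2(f_1/p_0)$ and $K_0=a/(\eps\log f_1)$, and sum (a) over all vertices with $t=\lfloor K_0(k+1)\log n\rfloor$. The probability that some vertex is still active is at most
\[
n(n+1)\,(f_1/p_0)^{\eps}\,n^{-a(k+1)}\le n^{a}\,n^{-a(k+1)}\le n^{-k}.\qedhere
\]
\end{proof}

For example, when $f_1=f_2=2$, condition \eqref{eq:theta} holds with $\theta=1.1$, that is, with $\eps=\log_4 1.1>1/15$.

\begin{corollary}\label{cor:mean}
On a graph with $n\ge2$ vertices, the algorithm in Table~\ref{tab:mis} runs for at most $3K_0\log n$ rounds in expectation.
\end{corollary}

\begin{proof}
If $T$ is the number of rounds, then Theorem~\ref{thm:main}(b) gives
\[
\frac{\E[T]}{K_0\log n}\le\sum_{j\ge0}\Prob[T>jK_0\log n]\le 2+\sum_{k\ge1}n^{-k}\le3.\qedhere
\]
\end{proof}

\subsection{Expected Number of Signals}

The bound on communication follows from Lemma~\ref{lem:weight} with $W$ a single vertex.

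\begin{theorem}\label{thm:signals}
In the algorithm in Table~\ref{tab:mis}, each vertex sends at most $1+f_1(1+f_2)/(f_1-1)$ signals in expectation.
\end{theorem}

\begin{proof}
A vertex that joins has weight $0$ from then on. Applying Lemma~\ref{lem:weight} with $W=\{v\}$ whenever $v$ is active, and averaging over histories, we get
\[
\E[\mu_{t+1}(v)]\le \E[\mu_t(v)]/f_1+f_2\,\Prob[v\text{ joins in round }t].
\]
Let $S_N=\sum_{t=0}^N\E[\mu_t(v)]$, which is the expected number of beeps by $v$ in rounds $0,\dots,N$. As $v$ joins at most once, summing over $t$ gives $S_N\le1+S_N/f_1+f_2$. Thus $S_N\le f_1(1+f_2)/(f_1-1)$ for every $N$. Finally, $v$ signals in at most one second exchange.
\end{proof}

\section{Algorithm for Distributed Greedy Colouring}\label{sec:colour}

Table~\ref{tab:colour} restates the colouring algorithm of~\cite{JSX}, with the same conventions about coins and factors as before. Adjacent vertices cannot take the same colour, either in one round or in different rounds. When a vertex takes a colour, all smaller colours already appear on its neighbours. So the output is a greedy colouring.

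\begin{table}[ht]
\centering
\caption{The colouring algorithm of Jeavons, Scott and Xu at one vertex\label{tab:colour}}
\vspace{2mm}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Parameters:} $0<p_0\le1$ and $1<f_1\le f_2$.

\smallskip
Start active, with any value $p\in[p_0,1]$. In each round, while active, let $c$ be the least colour not yet taken by a neighbour.
\begin{enumerate}
\item \emph{First exchange.} With probability $p$, broadcast $c$ (\emph{beep}). The vertex \emph{hears a beep} if a neighbour broadcasts the same colour $c$. Update $p$ as in Table~\ref{tab:mis}.
\item \emph{Second exchange.} A vertex that beeped and heard no beep takes the colour $c$, announces it to its neighbours, and becomes inactive.
\end{enumerate}
\end{minipage}}
\end{table}

\begin{theorem}\label{thm:colour}
Fix $0<p_0\le1$ and $1<f_1\le f_2$. There are constants $K_1,K_2$ such that, for every graph with $n$ vertices and maximum degree $\Delta$, and every $k\ge1$, the algorithm in Table~\ref{tab:colour} terminates within $K_1\Delta+K_2(k+1)\log n$ rounds with probability at least $1-n^{-k}$.
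\end{theorem}

In~\cite{JSX} the coefficient of $\Delta$ is written as $8r(r+2)$ for a constant $r$; we do not try to match its numerical value.

\begin{proof}
Read ``joins'' as ``takes a colour''. The history before round $t$ determines the colour that each active vertex wants. The first exchange is then that of Table~\ref{tab:mis}, run on the subgraph of edges whose ends want the same colour, and the rule for joining is the same. Hence the proof of Lemma~\ref{lem:weight} applies unchanged.

Fix $v$, and define $\eps$, $\theta$, $\Phi_t$, $W$ and $A$ as before, using the whole of $\Gamma[v]$ in $G$. The vertex $v$ still remains active on $A$, and still hears a beep with probability at most $\mu_t(W)$. So the proof of \eqref{eq:drift} also applies unchanged.

The difference is that $v$ may now survive when $A$ fails. In that case the number $d_t$ of active neighbours of $v$ falls by at least one. Also, we always have $\Phi_{t+1}\le f_2^{1+\eps}\Phi_t$, since no weight grows by a factor greater than $f_2$, and $\mu_{t+1}(v)\ge\mu_t(v)/f_2$ if $v$ survives. Choose $M>1$ so large that
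\[
\sigma=f_1^{-\eps}+f_2^{1+\eps}/M<1,
\]
and put $\Psi_t=M^{d_t}\Phi_t$. Splitting according to whether $A$ occurs,
\[
\E_t[\Psi_{t+1}]\le M^{d_t}f_1^{-\eps}\Phi_t+M^{d_t-1}f_2^{1+\eps}\Phi_t=\sigma\Psi_t.
\]
By Markov's inequality, $v$ is active after $t$ rounds with probability at most $(\deg(v)+2)\,p_0^{-\eps}M^{\Delta}\sigma^t$.

Again we may assume $n\ge2$. Put $b=3+\log_2(p_0^{-\eps}/\sigma)$, $K_1=\log M/\log(1/\sigma)$ and $K_2=b/\log(1/\sigma)$. For $t=\lfloor K_1\Delta+K_2(k+1)\log n\rfloor$, the probability that some vertex is still active is at most
\[
n(n+1)\,(p_0^{-\eps}/\sigma)\,n^{-b(k+1)}\le n^{-bk}\le n^{-k}.\qedhere
\]
\end{proof}

\begin{corollary}
For fixed $p_0,f_1,f_2$ and $n\ge2$, the algorithm in Table~\ref{tab:colour} runs for $O(\Delta+\log n)$ rounds in expectation, and each vertex sends $O(1)$ signals in expectation.
\end{corollary}

\begin{proof}
For the first bound, apply the proof of Corollary~\ref{cor:mean} to $\max\{T-K_1\Delta,0\}$, with $K_2$ in place of $K_0$. For the second, the proof of Theorem~\ref{thm:signals} applies as written, since Lemma~\ref{lem:weight} holds for this algorithm.
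\end{proof}

\begin{thebibliography}{99}

\bibitem{AfekBeep}
Afek, Y., Alon, N., Bar-Joseph, Z., Cornejo, A., Haeupler, B., Kuhn, F.: Beeping a maximal independent set.
In: Proceedings of DISC 2011, pp. 32--50 (2011)

\bibitem{AfekScience}
Afek, Y., Alon, N., Barad, O., Hornstein, E., Barkai, N., Bar-Joseph, Z.: A biological solution to a fundamental distributed computing problem.
Science \textbf{331}(6014), 183--185 (2011)

\bibitem{ABI}
Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem.
Journal of Algorithms \textbf{7}, 567--583 (1986)

\bibitem{CMRZ}
Casteigts, A., M\'etivier, Y., Robson, J.M., Zemmari, A.: Design patterns in beeping algorithms: examples, emulation, and analysis.
Information and Computation \textbf{264} (2019). arXiv:1607.02951

\bibitem{Gha16}
Ghaffari, M.: An improved distributed algorithm for maximal independent set.
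In: Proceedings of SODA 2016 (2016). arXiv:1506.05093

\bibitem{Gha17}
Ghaffari, M.: Distributed MIS via all-to-all communication.
In: Proceedings of PODC 2017 (2017)

\bibitem{GHMN}
Ghaffari, M., Halld\'orsson, M.M., Maus, Y., Nolin, A.: Robust shattering arguments.
arXiv:2606.27847 (2026)

\bibitem{GTZ}
Giakkoupis, G., Turau, V., Ziccardi, I.: Self-stabilizing MIS computation in the beeping model.
In: Proceedings of DISC 2024, LIPIcs vol. 319, article 28 (2024). arXiv:2405.04266

\bibitem{JSX}
Jeavons, P., Scott, A., Xu, L.: Feedback from nature: simple randomised distributed algorithms for maximal independent set selection and greedy colouring.
Distributed Computing \textbf{29} (2016). arXiv:1601.04306

\bibitem{Luby}
Luby, M.: A simple parallel algorithm for the maximal independent set problem.
SIAM Journal on Computing \textbf{15}(4), 1036--1053 (1986)

\bibitem{MRZ}
M\'etivier, Y., Robson, J.M., Zemmari, A.: On distributed computing with beeps.
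arXiv:1507.02721 (2015)

\bibitem{SJX}
Scott, A., Jeavons, P., Xu, L.: Feedback from nature: an optimal distributed algorithm for maximal independent set selection.
In: Proceedings of PODC 2013, pp. 147--156 (2013). arXiv:1211.0235

\end{thebibliography}
\end{document}
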